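# Motion Models of Order 2n+1 Generically Preserve Observability of Smooth Systems with Measured Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical motion model turns the inputs of a robot, such as its acceleration, into states of a linear filter. This paper determines how rich the model must be for the noise-free augmented system to remain observable. The setting is any smooth system with $n$ states whose inputs are measured up to an invertible state-dependent distortion, and whose Lie derivatives separate states and have full rank. For a model of order $N$, the model states at which observability is lost have Hausdorff codimension at least $N-2n$. Order $2n+1$ therefore suffices for every such system, while every model of lower order fails for one of them. The result also has a quantitative form for motions that follow no model. On compact sets and under a $C^{2n+1}$ bound, the derivatives of the motion up to order $2n$ at one instant certify Lipschitz-stable recovery of the state, unless they lie in a set of small volume. As consequences, almost every polynomial of degree $2n$ is a universal input for a given analytic system, and an explicit sum of sinusoids makes all the smooth systems above uniformly observable on compact sets.

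## I. Introduction

Controllers and calibration algorithms often need estimates of a robot's acceleration and angular velocity. Xu, He, Cai and Zhang [1] obtain them by treating these signals as outputs of a linear model driven by white noise. They call the augmented system the *state formulation*, in contrast with the usual *input formulation*, which is driven by the inertial readings. For two sensor suites they argue that the choice of model does not affect observability, and that the insufficiently exciting motions form a *thin* set, that is, a set without interior.

It is natural to ask whether this is a general principle. The difficulty is that a noise-free model produces only a finite-dimensional family of motions, whereas observability of the input formulation allows arbitrary inputs. Even in a fixed dimension, the rank test may need Lie derivatives of arbitrarily high order. One might expect the required model order to grow with that depth.

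This paper shows that it does not. Consider a smooth system with $n$ states, measured inputs, and an observable input formulation, in the sense made precise in Section III.

1. **Model order.** Every model of order at least $2n+1$ preserves local and global observability, at all robot states simultaneously, for almost every model state (Theorem 1). Every model of lower order fails for some system, and all the codimension bounds are attained (Theorem 3).
2. **Sufficient excitation.** For states in a compact set and motions bounded in $C^{2n+1}$, the output discrepancy over a window of length $s$ is at least $s^\beta$ times the state error. This holds whenever $(u,\dot u,\dots,u^{(2n)})$ at the start of the window avoids a set of volume $O(s^{1-\kappa})$, for any $\kappa>0$ (Theorem 2). The exponent $\beta$ depends on the system, but the number of derivatives does not.

Neither statement assumes analyticity or constant rank. As in [1], noises are set to zero in the observability analysis.

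Section II discusses earlier work, and Section III sets up the problem. Section IV contains the two main theorems, and Section V applies them. Section VI shows that the bounds are sharp, and Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

The rank condition of Hermann and Krener [2] lets different pairs of states be distinguished by different inputs. An input that distinguishes all distinguishable pairs is called *universal*. Grasselli and Isidori [3] found such inputs for bilinear systems, and Sussmann [4] proved that they are generic in $C^\infty$ for analytic systems. This was refined in [5]–[7], and Coron [8] proved related genericity theorems for smooth systems. Boullé et al. [9] study identification of analytic systems from one input. These genericity results concern infinite-dimensional input spaces, so they do not cover the motions of a given model. Where polynomial inputs are obtained, for polynomial systems or on compact sets, the degree depends on the system. Villaverde et al. [10] find a sufficient degree case by case. We know of no earlier bound on the degree in terms of the dimension alone.

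Bounds that depend only on dimension are known for other resources. Aeyels [11] needs $2n+1$ samples for generic systems, and Sontag [12] needs $2r+1$ experiments for $r$ parameters. The latter theorem matches the distinguishing power of a given analytic family of experiments. It does not say whether that family is as informative as arbitrary inputs, which is the question here. For linear systems, universality is characterized by persistency of excitation [13].

The closest work in method is that of del Pino and Shin [14]. They show that the jets of singular curves of an analytic bracket-generating distribution have codimension growing linearly with the order of the jet, and they conjecture infinite codimension in the smooth case. The idea of differentiating a vanishing function until the input appears, and then counting constraints on jets, comes from this line of work [4], [8], [14]. To dispense with analyticity and obtain estimates, we combine it with a hierarchy of scales, as in applications of Norris's lemma [15], and with Yomdin's method of local polynomial approximation [16].

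## III. Statistical Motion Model

### A. Input and state formulations

Let $M$ be a smooth manifold of dimension $n\ge1$, not necessarily connected. The robot is a smooth system

$$\dot x=f(x,u),\qquad y=h(x,u),\qquad w=g(x,u). \tag{1}$$

Here $u\in\mathbb R^m$ is the *motion*, $w\in\mathbb R^m$ is its measurement, and $y$ collects the other sensors. Throughout, we assume that the **inputs are measured**: the map $(x,u)\mapsto(x,g(x,u))$ is a diffeomorphism of $M\times\mathbb R^m$. This allows unknown biases, nonzero scale factors and misalignments, all included in $x$. A known input is the case $g=u$. The system is *analytic* if $M,f,h,g$ are real analytic.

Solving for $u$ gives the input formulation

$$\dot x=\bar f(x,w),\qquad y=\bar h(x,w). \tag{2}$$

Write $j^ku=(u,\dot u,\dots,u^{(k)})$. Differentiating the expression for $u$ along (2) gives smooth maps $\Xi_k$ such that

$$j^ku(t)=\Xi_k\big(x(t),j^kw(t)\big). \tag{3}$$

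A *motion model*, with its noise removed, is $\dot\gamma=A\gamma$, $u=C\gamma$, where $\gamma\in\mathbb R^\nu$ and $(C,A)$ is observable. The state formulation is (1) coupled with this model. Its state is $(x,\gamma)$, its output is $(y,w)$, and it has no input.

**Definition 1.** The *order* of the model is the largest $N$ for which
$$J\gamma=(C\gamma,CA\gamma,\dots,CA^{N-1}\gamma)$$
maps $\mathbb R^\nu$ onto $\mathbb R^{mN}$.

The *integrator model* of [1], with $N$ integrators per channel, has order $N$. Its noise-free motions are the polynomials of degree less than $N$.

### B. Observability conditions

For a smooth system $\dot z=F(z,w)$ with output $H(z,w)$, let $D_0$ be differentiation in $z$ along $F(\cdot,w)$, and let $D_i=\partial/\partial w_i$ for $1\le i\le m$. A *word of length $\ell$* is a function $D_{i_1}\cdots D_{i_\ell}H_c$, where $H_c$ is a component of $H$. Along a trajectory, each word $\varphi$ satisfies

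$$\frac{d}{dt}\varphi=D_0\varphi+\sum_{i=1}^m\dot w_i\,D_i\varphi. \tag{4}$$

We use two conditions on the words of (2), each required for every fixed $w$.

- **(O1)** The words separate the points of $M$.
- **(O2)** Their differentials in $x$ span $T_x^*M$ at every $x$.

For an input-affine system with output $h(x)$, words and iterated Lie derivatives are combinations of one another with coefficients polynomial in $w$. Then (O2) is the usual rank condition [2].

Dimension and codimension are in the Hausdorff sense. Smooth maps do not increase dimension, and $\dim(X\times\mathbb R^l)=\dim X+l$ [17]. A set of positive codimension has measure zero and is therefore thin.

### C. Case study

The position–IMU system of [1] has $x=(p,v,R,c,b_a,b_\omega)$, $u=(a,\omega)$ and

$$\dot p=v,\quad \dot v=Ra+g_0,\quad \dot R=R\lfloor\omega\rfloor,\quad y=(p+Rc,\ R^Te_1),\quad w=(a+b_a,\ \omega+b_\omega).$$

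Here $g_0$ is gravity, $\lfloor\omega\rfloor$ is the cross-product matrix, and $c,b_a,b_\omega$ are constant. The Lie derivatives listed in [1, Sec. V-B] determine $R,c,b_\omega,b_a,v,p$ smoothly, in that order. So (O1) and (O2) hold.

Take the integrator model with $N=1$, so that $a$ and $\omega$ are constant. For any $e\in\mathbb R^3$, put $e'=\omega\times(\omega\times e)$. The substitution

$$(c,\ p,\ v,\ a,\ b_a)\mapsto(c+e,\ p-Re,\ v-R(\omega\times e),\ a-e',\ b_a+e')$$

maps trajectories to trajectories and preserves all outputs. Thus an observable model can make *every* state unobservable. Independence from the model can hold only under a condition on its order.

## IV. Observability Analysis

### A. Trajectories with small output

Both main theorems follow from one estimate. Consider a smooth system $\dot z=F(z,w)$ with output $H$ on a manifold $Z$ of dimension $d$. Fix a compact set $K\subset Z$, integers $k,L\ge1$ and a number $B\ge 1$. Put

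$$E=(k+1)(3k+7),\qquad b=E^L,\qquad \delta=d+(m-1)(k+1).$$

For small $s>0$, let $\mathcal N(s)\subset Z\times\mathbb R^{m(k+1)}$ consist of the points $(z(0),j^kw(0))$ of all trajectories on $[0,s]$ such that:

1. $z(0)\in K$ and $\|w\|_{C^{k+1}[0,s]}\le B$;
2. some word of length at most $L$ has absolute value at least $s$ at time $0$;
3. $|H|<s^b$ on $[0,s]$.

**Proposition 1.** *For every $\kappa>0$, the set $\mathcal N(s)$ can be covered by $O(s^{-\delta-\kappa})$ balls of radius $s$. If the system is analytic, $\mathcal N(s)$ lies within distance $O(s)$ of a compact subanalytic set of dimension at most $\delta$ that does not depend on $s$.*

The proof is in Appendix A. The essential point is that the depth $L$ affects $b$ but not $\delta$.

Call a function *flat* if it is $O(t^j)$ as $t\downarrow0$ for every $j$.

**Lemma 1.** *Let $k\ge1$. Let $\mathcal F_k$ consist of the points $(z(0),j^kw(0))$ of all trajectories with $w\in C^{k+1}$ along which $H$ is flat, although some word is nonzero at time $0$. Then $\dim\mathcal F_k\le d+(m-1)(k+1)$.*

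*Proof.* Let $K$ range over a compact exhaustion of $Z$, and let $L$, $B$ and $1/s_1$ range over the positive integers. Every point of $\mathcal F_k$ belongs to one of the countably many sets $\bigcap_{s\le s_1}\mathcal N(s)$. By Proposition 1, each of these has dimension at most $\delta+\kappa$ for every $\kappa>0$. ∎

We apply these results to two systems built from (2), both with $d=2n$.

- The **pair system** on $M\times M$ consists of two copies of (2) with the same input, and $H=\bar h(x,w)-\bar h(x',w)$. Its words are $\varphi(x,w)-\varphi(x',w)$, where $\varphi$ is a word of (2).
- The **tangent system** on $TM$ consists of (2) and its variational equation in $x$, and $H=d_x\bar h(x,w)\xi$. Its words are $d_x\varphi(x,w)\xi$.

### B. Observability of the state formulation

Let $\mathcal S$ be the set of states $(x,\gamma)$ where the state formulation fails the rank condition. That is, the differentials of all $y^{(j)}(0)$ and $w^{(j)}(0)$, as functions of $(x,\gamma)$, have a common nonzero null vector.

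Let $\mathcal A$ be the set of states that share all these output derivatives with some other state. A state outside $\mathcal A$ is distinguished from every other state in arbitrarily short time. Finally, let $\pi(x,\gamma)=\gamma$.

**Theorem 1.** *Let (1) be smooth with measured inputs, and let the model have order $N\ge2$.*

*(a) If (O2) holds, then*
$$\operatorname{codim}\mathcal S\ge N-n+1,\qquad \operatorname{codim}\pi(\mathcal S)\ge N-2n+1.$$

*(b) If (O1) holds, then*
$$\operatorname{codim}\mathcal A\ge N-n,\qquad \operatorname{codim}\pi(\mathcal A)\ge N-2n.$$

*In particular, suppose that both conditions hold and $N\ge2n+1$. Then for almost every $\gamma$ and for all $x\in M$, the state $(x,\gamma)$ satisfies the rank condition and is distinguished from every other state.*

*Proof.* We begin with (b). Suppose that $(x,\gamma)\ne(x',\gamma')$ have the same output derivatives. If $x=x'$, then (3) gives $CA^j\gamma=CA^j\gamma'$ for all $j$, and so $\gamma=\gamma'$. Hence $x\ne x'$.

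Drive the pair system from $(x,x')$ by the reading $w$ of the first trajectory. The output derivatives of (2) at time $0$ depend only on the initial state and the input derivatives, so $H$ is flat. By (O1), some word is nonzero. Thus $(x,x',j^{N-1}w(0))$ belongs to $\mathcal F_{N-1}$, which has dimension at most $2n+(m-1)N$.

By (3), $J\gamma=\Xi_{N-1}(x,j^{N-1}w(0))$. Therefore $(x,J\gamma)$ and $J\gamma$ lie in smooth images of $\mathcal F_{N-1}$. These images have codimension at least $N-n$ in $M\times\mathbb R^{mN}$ and at least $N-2n$ in $\mathbb R^{mN}$, respectively. Taking preimages under the linear surjection $J$ preserves codimension. This proves (b).

For (a), let $(\xi,\zeta)\ne0$ be a null vector at $(x,\gamma)$. The first variation of every $w^{(j)}(0)$ along this vector is zero. If $\xi=0$, differentiating (3) gives $CA^j\zeta=0$ for all $j$, and so $\zeta=0$. Hence $\xi\neq0$.

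Express $y^{(j)}(0)$ through (2) as a function of $x$ and $j^jw(0)$. By the chain rule, its partial differential in $x$ annihilates $\xi$. This quantity is the $j$th time derivative of the output of the tangent system, so that output is flat. By (O2), $(x,\xi,j^{N-1}w(0))$ belongs to the set $\mathcal F_{N-1}$ of the tangent system.

That set avoids $\xi=0$ and is invariant under positive scaling of $\xi$. It is therefore the product of $(0,\infty)$ with its slice $|\xi|=1$, and the slice has dimension at most $2n-1+(m-1)N$. Repeating the last step of (b) with this slice improves both bounds by one. ∎

### C. Sufficient excitation

An actual motion need not follow the noise-free model. The next theorem applies to all sufficiently differentiable motions. Let $\operatorname{dist}$ on $M$ be a Riemannian distance truncated at $1$.

**Theorem 2.** *Let (1) be smooth with measured inputs and satisfy (O1) and (O2). Fix a compact set $K\subset M$ and $B\ge1$. There are constants $\beta,s_0>0$ and compact sets $\Theta_s\subset\mathbb R^{m(2n+1)}$, $0<s\le s_0$, such that*
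$$\operatorname{vol}\Theta_s=O(s^{1-\kappa})\quad\text{for every }\kappa\in(0,1),$$
*and the following holds.*

*Let $\|u\|_{C^{2n+1}[0,s]}\le B$ and $j^{2n}u(0)\notin\Theta_s$. For $x,x'\in K$, let $(y,w)$ be the output of (1) from $x$, and let $y'$ be the output of (2) from $x'$ with the same $w$. Then*

$$\sup_{[0,s]}|y-y'|\ \ge\ s^{\beta}\operatorname{dist}(x,x'). \tag{5}$$

*If the system is analytic, $\Theta_s$ lies within distance $O(s)$ of one compact subanalytic set $\Theta$ of positive codimension.*

*Proof.* For small $s_0$, the trajectories in question exist on $[0,s]$ and stay in a fixed compact set. Moreover $\|w\|_{C^{2n+1}}\le B'$ for a fixed $B'$.

There are $L\ge1$ and $c>0$ such that, for $x,x'\in K$, $\xi\in T_xM$ and $|w|\le B'$,

$$\max_\varphi|d_x\varphi(x,w)\xi|\ge c|\xi|,\qquad \max_\varphi|\varphi(x,w)-\varphi(x',w)|\ge c\operatorname{dist}(x,x'), \tag{6}$$

where the maxima run over words of length at most $L$. The first inequality follows from (O2) and compactness. It implies the second near the diagonal, by Taylor's formula. Away from the diagonal, the second follows from (O1) and compactness, after increasing $L$ and decreasing $c$.

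Apply Proposition 1 with $k=2n$, $L$ and $B'$. Let $\mathcal N_1$ be the sets for the tangent system, with the unit vectors over $K$ as initial states. Let $\mathcal N_2$ be the sets for the pair system, with initial states in $K\times K$. Put $s'=s^{b+2}$. Define $\Theta_s$ as the closure of the union of the images of $\mathcal N_1(s)$ and $\mathcal N_2(s')$ under $\Xi_{2n}$, which ignores $\xi$ and $x'$.

In both cases
$$\delta=2n+(m-1)(2n+1)=m(2n+1)-1.$$
Since $\Xi_{2n}$ is Lipschitz on compact sets, the covering bound gives $\operatorname{vol}\Theta_s=O(s^{1-\kappa})$. The analytic assertion follows because an analytic image of a compact subanalytic set is subanalytic, of no greater dimension [18].

Now let $j^{2n}u(0)\notin\Theta_s$, with $s\le c$, and put $r=\operatorname{dist}(x,x')$.

Suppose first that $r\le s^{b+1}$, and write $x'=\exp_x(r\xi)$ with $|\xi|=1$. By (6), the tangent trajectory from $(x,\xi)$ satisfies conditions 1 and 2 in the definition of $\mathcal N_1(s)$. By (3), it must violate condition 3, so $\sup|H|\ge s^b$. We have $y'-y=rH+O(r^2)$ uniformly. Hence $\sup|y-y'|\ge rs^b/2$ if $s_0$ is small.

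Suppose next that $r>s^{b+1}$. By (6), some word of the pair system has absolute value at least $cr\ge s'$. The same reasoning with $\mathcal N_2(s')$ gives
$$\sup_{[0,s']}|y-y'|\ge (s')^b\ge s^{b(b+2)}r.$$

In both cases (5) holds with $\beta=b(b+2)$. ∎

*Remark.* In the analytic case, choosing $s$ appropriately gives, for $T\le s_0$ and a constant $c_1>0$,
$$\sup_{[0,T]}|y-y'|\ \ge\ c_1\min\{T,\operatorname{dist}(j^{2n}u(0),\Theta)\}^{\beta}\operatorname{dist}(x,x').$$
The distance to one thin set thus gives a guaranteed level of excitation. Higher derivatives of the motion enter only through the bound $B$.

## V. Applications

### A. Universal inputs of bounded degree

The first application sharpens Sussmann's theorem [4]. It needs neither (O1) nor (O2), and no compactness.

**Corollary 1.** *Let (1) be analytic with $g=u$. There is a set $\Theta\subset\mathbb R^{m(2n+1)}$ of codimension at least one with the following property. Every $C^{2n+1}$ input with $j^{2n}u(0)\notin\Theta$ distinguishes, in arbitrarily short time, all pairs of states that some continuous input distinguishes. In particular, almost every polynomial input of degree at most $2n$ is universal.*

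*Proof.* Suppose that all words of the pair system vanish at $(x,x',u_0)$. Words are analytic in $u$ and closed under $\partial/\partial u_i$, so they vanish at $(x,x',u)$ for every $u$. By (4) and analyticity, the two outputs then agree for every polynomial input. By uniform approximation, they agree for every continuous input.

A distinguishable pair therefore has a nonzero word at every $u_0$. Take $\Theta$ to be the projection of $\mathcal F_{2n}$ to the input jets. Lemma 1 gives $\dim\Theta\le m(2n+1)-1$. ∎

### B. An explicit exciting motion

The simulations in [1] rely on sinusoids of several frequencies for excitation. The following choice is sufficient without any further knowledge of the system.

**Corollary 2.** *Let*
$$u_i(t)=\sum_{j=1}^{2n+1}a_{ij}\cos(\omega_{ij}t+\vartheta_{ij}),\qquad 1\le i\le m,$$
*where all $a_{ij}\ne0$ and the $\omega_{ij}$ are rationally independent. For every $n$-state system as in Theorem 2 and every compact $K\subset M$, there are $T,c>0$ such that*
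$$\sup_{[t_0,t_0+T]}|y-y'|\ge c\operatorname{dist}(x(t_0),x'(t_0))$$
*for every $t_0$. Here $x$ solves (1), $x'$ solves (2) with the same $w$, and both stay in $K$ during the window.*

*Proof.* We have $j^{2n}u(t)=\Phi(\theta(t))$, where the phases $\theta(t)$ follow a minimal flow on the torus of dimension $m(2n+1)$. The Jacobian of $\Phi$ has one square block per channel. With the channel index omitted, the entries of a block are
$$a_j\operatorname{Re}\big(\mathrm i(\mathrm i\omega_j)^le^{\mathrm i\theta_j}\big),\qquad 0\le l\le2n.$$
In its determinant, the coefficient of $e^{\mathrm i\sum_j\theta_j}$ is a nonzero multiple of the Vandermonde determinant of the $\omega_j$. So $\Phi$ is somewhere a local diffeomorphism, and its image has positive volume.

Apply Theorem 2 with $B\ge\|u\|_{C^{2n+1}(\mathbb R)}$, and choose $s$ so that $\Theta_s$ has smaller volume than this image. The set $\{\theta:\Phi(\theta)\notin\Theta_s\}$ is open and nonempty. By minimality and compactness, every orbit meets it within a fixed time $T_0$.

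Apply (5) at such a time $t_1\in[t_0,t_0+T_0]$. Gronwall's inequality on $K$ bounds the distance at $t_0$ by a constant times the distance at $t_1$. Take $T=T_0+s$. ∎

### C. Singular paths of nonholonomic systems

The estimate also applies to the dual problem of controllability. A trajectory of $\dot x=\sum_iw_if_i(x)$ is *singular* if a nonzero solution $\eta$ of the adjoint equation annihilates every $f_i$ along it.

**Corollary 3.** *Let $f_1,\dots,f_m$ be smooth and bracket generating on $M$, and let $r\ge2$. The points $(x(0),j^{r-1}w(0))$ of smooth singular trajectories form a set of codimension at least $r-n+1$ in $M\times\mathbb R^{mr}$.*

*Proof.* Use the adjoint system on $T^*M$ with $H_i=\langle\eta,f_i\rangle$. For any vector field $v$, we have $D_iD_0\langle\eta,v\rangle=\langle\eta,[f_i,v]\rangle$. Hence some word is nonzero whenever $\eta\ne0$. Apply Lemma 1 and normalize $\eta$ as in the proof of Theorem 1(a). The resulting set has dimension at most $2n-1+(m-1)r$. ∎

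Singular germs thus have infinite Hausdorff codimension for every smooth bracket-generating distribution. The corresponding theorem in [14] assumes analyticity. The conjectures of [14] on openness and microflexibility are not addressed here.

## VI. Worst-Case Systems

**Theorem 3.** *The systems in the following statements have $g=u$ and satisfy (O1) and (O2).*

*(a) For every model of order at most $2n$, there is an analytic system on two disjoint copies of $\mathbb R^n$ with $\pi(\mathcal A)=\mathbb R^\nu$.*

*(b) Let $n,N\ge2$, and take the integrator model of order $N$. Each of the four bounds of Theorem 1, when nonnegative, is attained by a polynomial system on $\mathbb R^n$.*

The proof is in Appendix B. Theorems 1 and 3(a) give an exact criterion: *a model makes $\pi(\mathcal A)$ thin for all smooth $n$-state systems with measured inputs satisfying (O1) and (O2) if and only if its order is at least $2n+1$.*

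The example for $\pi(\mathcal A)$ in part (b) has an open set of non-universal polynomials of degree at most $2n-1$, with the confused states in a compact set. So for $n\ge2$, the jet order $2n$ in Theorem 2 and Corollary 1 cannot be lowered, even for polynomial systems on $\mathbb R^n$.

## VII. Conclusion

For smooth observable systems with measured inputs, the worst-case effect of a motion model on observability is decided by its order and the state dimension. Order $2n+1$ is necessary and sufficient to preserve observability at all states for almost every model motion. On compact sets, derivatives up to order $2n$ also certify excitation for motions that follow no model.

A particular robot may need a much smaller order. The exponent $\beta$ has not been optimized, and neither unmeasured inputs nor the convergence of a specific filter is treated here.

## Appendix

Let $\sigma(X)$ be the smallest of the $q$ singular values of a $q\times D$ matrix $X$, where $q\le D$. We use the following covering bound [16, Ch. 5].

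> A semialgebraic set of dimension at most $e$, contained in a unit ball of $\mathbb R^D$, can be covered by at most $c\,s^{-e}$ balls of radius $s\le1$. The constant $c$ depends only on $D$ and on the number and degrees of the defining polynomials.

A *regular zero* of a map $G$ is a zero at which $dG$ is onto.

**Lemma 2.** *Let $G$ map a neighborhood of $p\in\mathbb R^D$ to $\mathbb R^q$, with second derivative bounded by $c_0$ on the ball of radius $8\lambda^2$ about $p$. Suppose that*
$$|G(p)|\le2\lambda^3,\qquad \sigma(dG(p))\ge\lambda/2,\qquad 32c_0\lambda\le1.$$
*Then $G$ has a regular zero within distance $8\lambda^2$ of $p$.*

*Proof.* Let $X$ be a right inverse of $dG(p)$ with norm at most $2/\lambda$. On the ball $|v|\le4\lambda^3$, the map $v\mapsto v-G(p+Xv)$ has derivative of norm at most $c_0\cdot8\lambda^2\cdot2/\lambda\le1/2$. It sends $0$ to a point of norm at most $2\lambda^3$, so it is a contraction of the ball into itself. At its fixed point, $G(p+Xv)=0$ and $dG(p+Xv)X$ is invertible. ∎

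**Lemma 3.** *Let $G$ be a smooth map to $\mathbb R^q$, defined near a compact set $Q\subset\mathbb R^D$, and let $a\ge1$. Put*
$$Y(s)=\{p\in Q:\ |G(p)|\le\lambda^3\text{ and }\sigma(dG(p))\ge\lambda\text{ for some }\lambda\in[s^a,s]\}.$$
*For every $\kappa>0$, the set $Y(s)$ can be covered by $O(s^{-(D-q)-\kappa})$ balls of radius $s$. If $G$ is analytic and $s$ is small, $Y(s)$ lies within distance $s$ of a fixed compact semianalytic set of dimension at most $D-q$.*

*Proof.* Cover $Q$ by $O(s^{-\kappa})$ balls of radius $r=s^{\kappa/D}$ centered in $Q$. Fix an integer $l\ge2$ with $l\kappa/D\ge3a+1$. In each ball, let $P$ be the Taylor polynomial of $G$ of degree $l$ at the center. For small $s$, on that ball,
$$|G-P|+\|dG-dP\|=O(r^l)\le s^{3a}.$$
The coefficients of $P$ are bounded independently of the ball and of $s$.

At a point $p\in Y(s)$ in the ball, we get $|P(p)|\le2\lambda^3$ and $\sigma(dP(p))\ge\lambda/2$. By Lemma 2, $p$ is within $8\lambda^2\le s$ of a regular zero of $P$.

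The regular zeros of $P$ in the unit ball about the center form a semialgebraic set of dimension at most $D-q$. The number and degrees of its defining polynomials do not depend on $s$. So $O(s^{-(D-q)})$ balls of radius $s$ cover its $s$-neighborhood. Summing over the $O(s^{-\kappa})$ centers proves the first assertion.

If $G$ is analytic, take a compact neighborhood $Q'$ of $Q$, inside the domain, that is a finite union of boxes. The regular zeros of $G$ in $Q'$ form a semianalytic set of dimension at most $D-q$, and so does their closure [18]. Apply Lemma 2 to $G$ itself. ∎

### A. Proof of Proposition 1

Splitting $K$ into finitely many compact pieces, we may work in one chart. For small $s$, all points $(z(t),j^kw(t))$, $0\le t\le s$, of the trajectories defining $\mathcal N(s)$ lie in a fixed compact set $Q\subset\mathbb R^D$, where $D=d+m(k+1)$. The constants below do not depend on $s$ or on the trajectory.

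For a word $\varphi$, repeated use of (4) defines a smooth map $G_\varphi$ to $\mathbb R^{k+1}$ such that
$$G_\varphi(z(t),j^kw(t))=j^k\psi(t),\qquad \psi(t)=\varphi(z(t),w(t)).$$
We show that every trajectory defining $\mathcal N(s)$ meets the set $Y(s)$ of Lemma 3 for one of these maps.

**Step 1: a gap between consecutive lengths.** Fix such a trajectory. Let $M_\ell$ be the largest absolute value attained on $[0,s]$ by a word of length at most $\ell$. Put $\varepsilon_\ell=s^{E^{L-\ell}}$. Conditions 2 and 3 give $M_L\ge\varepsilon_L$ and $M_0<\varepsilon_0$.

Hence there is $\ell<L$ such that, with $\mu=\varepsilon_{\ell+1}$,
$$M_\ell<\mu^E,\qquad M_{\ell+1}\ge\mu,\qquad s^{E^{L-1}}\le\mu\le s.$$
Since $\mu^E<\mu$, the value $M_{\ell+1}$ is attained by a word of length exactly $\ell+1$. So there are a word $\varphi$ of length $\ell$, an index $i_0\in\{0,\dots,m\}$ and a time $t_*\in[0,s]$ with

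$$\sup_{[0,s]}|\psi|<\mu^E,\qquad |D_{i_0}\varphi(z(t_*),w(t_*))|\ge\mu. \tag{7}$$

Put $p_*=(z(t_*),j^kw(t_*))$.

**Step 2: $G_\varphi(p_*)$ is small.** The function $\psi$ is bounded in $C^{k+1}$. Let $\rho=\mu^{3k+7}$, so that $\rho\le s$ and $\rho^{k+1}=\mu^E$. Choose a subinterval of $[0,s]$ of length $\rho$ containing $t_*$.

By (7), the Taylor polynomial of $\psi$ of degree $k$ at $t_*$ is $O(\rho^{k+1})$ on this subinterval. Rescale to the unit interval and use the equivalence of norms on polynomials of degree at most $k$. This gives $\psi^{(j)}(t_*)=O(\rho^{k+1-j})$ for $0\le j\le k$. Therefore

$$|G_\varphi(p_*)|=O(\mu^{3k+7}). \tag{8}$$

**Step 3: $dG_\varphi(p_*)$ is not too degenerate.** There is an index $i\ge1$ with $|D_i\varphi|\ge c\mu$ at $t_*$, for a constant $c>0$. If $i_0\ge1$, this is (7). If $i_0=0$, it follows from (4), because $\dot\psi(t_*)=O(\mu^{3k+7})$ and $\dot w$ is bounded.

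Consider the square submatrix of $dG_\varphi(p_*)$ given by the variables $w_i,\dot w_i,\dots,w_i^{(k)}$. By (4) it is triangular, and every diagonal entry equals $D_i\varphi$. Its entries are bounded, and its determinant has absolute value at least $(c\mu)^{k+1}$. Hence, for a constant $c'>0$,

$$\sigma(dG_\varphi(p_*))\ge c'\mu^{k+1}. \tag{9}$$

**Step 4: covering.** Put $\lambda=\mu^{k+2}$ and $a=(k+2)E^{L-1}$, so that $\lambda\in[s^a,s]$. For small $s$, (8) and (9) give
$$|G_\varphi(p_*)|\le\lambda^3,\qquad \sigma(dG_\varphi(p_*))\ge\lambda.$$
Thus $p_*$ belongs to the set $Y(s)$ of $G_\varphi$.

By condition 1, the point $(z(0),j^kw(0))$ is within $O(s)$ of $p_*$. There are finitely many words of length less than $L$, and $D-(k+1)=\delta$. Both assertions now follow from Lemma 3. ∎

### B. Proof of Theorem 3

**Part (a).** The rows of $C,CA,\dots,CA^{2n}$ are linearly dependent. So there are row vectors $r_l$, not all zero, with $\sum_{l=0}^{2n}r_lCA^l=0$. Put $r(\lambda)=\sum_lr_l\lambda^l$.

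Choose distinct real numbers $\alpha_1,\dots,\alpha_{2n}$ that are not eigenvalues of $A$, and expand

$$\frac{r(\lambda)}{\prod_j(\lambda-\alpha_j)}=b_0+\sum_{j=1}^{2n}\frac{b_j}{\lambda-\alpha_j}. \tag{10}$$

Give the first copy of $\mathbb R^n$ the coordinates $x_1,\dots,x_n$, and the second the coordinates $x_{n+1},\dots,x_{2n}$. Let $\dot x_j=\alpha_jx_j+b_ju$. Let the output be $b_0u+\sum_{j\le n}x_j$ on the first copy and $-\sum_{j>n}x_j$ on the second.

On each copy, the words $D_0^ly$ with $0\le l<n$ are affine coordinates for fixed $u$, by the Vandermonde determinant. The words $D_iD_0^ly$ with $i\ge1$ are constant on each copy. Their differences between the copies are the coefficients of the expansion of (10) at infinity, and these are not all zero. Hence (O1) and (O2) hold.

For any model trajectory $\gamma(t)$, the functions $x_j=b_jC(A-\alpha_jI)^{-1}\gamma$ solve the state equations. By (10), the difference between the two outputs is
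$$\Big(\sum_lr_lCA^l\Big)\prod_j(A-\alpha_jI)^{-1}\gamma=0.$$
So every $\gamma$ belongs to $\pi(\mathcal A)$.

**Part (b).** The examples use only the first channel of the motion, again written $u$. Let $\mathcal P_l$ be the $l$-dimensional space of polynomials in $t$ of degree less than $l$. This channel ranges over $\mathcal P_N$. By Theorem 1, it is enough to find a subset of the stated codimension in each case.

*The bound for $\mathcal S$.* Take $x=(\alpha,q)\in\mathbb R\times\mathcal P_{n-1}$, where $\alpha$ is constant and $q$ evolves by time shift. Let $y=\alpha u-q(0)$. For fixed $u$, the words determine $\alpha$ and all $q^{(l)}(0)$ linearly, so (O1) and (O2) hold. If $u\in\mathcal P_{n-1}$, the direction $(1,u)$ leaves the output unchanged at every $x$. This gives codimension $N-n+1$.

*The bound for $\mathcal A$.* Take $x=q\in\mathcal P_n$, evolving by time shift, and $y=q(0)(u-q(0))$. The words include all $q^{(l)}(0)$, so (O1) and (O2) hold. If $u\in\mathcal P_n$, the states $q$ and $u-q$ have the same output, and they differ unless $u=2q$. This gives codimension $N-n$.

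In the remaining two examples, $x=(\tau,\theta)\in\mathbb R\times\mathbb R^{n-1}$, with $\dot\tau=1$ and $\dot\theta=0$.

*The bound for $\pi(\mathcal A)$.* Let $y=q_\theta(\tau)(u-q_\theta(\tau))$, where
$$q_\theta(t)=(1+\theta_1^2)t^{2n-1}+\theta_1t+\sum_{j=2}^{n-1}\theta_j\big(t^{2j-2}+\theta_1t^{2j-1}\big).$$
The words include all $q_\theta^{(l)}(\tau)$. From these we recover $\tau=q_\theta^{(2n-2)}(\tau)/q_\theta^{(2n-1)}(\tau)$, then $q_\theta$, and then $\theta$, all smoothly. So (O1) and (O2) hold.

The states $(\tau,\theta)$ and $(\tau',\theta')$ have the same output under the motion
$$u(t)=q_\theta(\tau+t)+q_{\theta'}(\tau'+t)\in\mathcal P_{2n}.$$
At $\tau=\tau'=0$, $\theta=0$, $\theta'=(1,0,\dots,0)$, the partial derivatives of $u$ with respect to $\tau,\tau',\theta_1,\theta_1'$ are
$$(2n-1)t^{2n-2},\qquad 2(2n-1)t^{2n-2}+1,\qquad t,\qquad 2t^{2n-1}+t.$$
For $2\le j\le n-1$, those with respect to $\theta_j$ and $\theta_j'$ are $t^{2j-2}$ and $t^{2j-2}+t^{2j-1}$. Together they form a basis of $\mathcal P_{2n}$. By the inverse function theorem, an open subset of $\mathcal P_{2n}$ consists of motions that confuse two distinct states. This gives codimension $N-2n$.

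*The bound for $\pi(\mathcal S)$.* Let $e_1,\dots,e_{n-1}$ enumerate $\{n-1,\dots,2n-2\}\setminus\{2n-3\}$. Let $y=\tau u-P(\tau,\theta)$, where
$$P(\tau,\theta)=\tau^{2n-1}+\sum_{j=1}^{n-1}\big(\theta_j\tau^{j-1}+\theta_j^2\tau^{e_j}\big).$$
For fixed $u$, the words determine $\tau$, all $\partial_\tau^lP$, and hence $\theta$, smoothly. So (O1) and (O2) hold.

The tangent vector $(1,\eta)$ produces no output variation under the motion
$$u(t)=(\partial_\tau P+\eta\cdot\partial_\theta P)(\tau+t,\theta)\in\mathcal P_{2n-1}.$$
Differentiate $u$ at $\tau=0$, $\theta=0$, $\eta=(1,\dots,1)$. The derivatives with respect to the $\eta_j$ are the monomials $t^{j-1}$, which span $\mathcal P_{n-1}$. Modulo that space, the derivative with respect to $\theta_j$ is $2t^{e_j}$, and the derivative with respect to $\tau$ is $(2n-1)(2n-2)t^{2n-3}$. These derivatives form a basis of $\mathcal P_{2n-1}$. So the rank condition fails at some state for every motion in an open subset of $\mathcal P_{2n-1}$. This gives codimension $N-2n+1$. ∎
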